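# Truthful and Envy-Free Tariffs for Permits and Shared Rides: A Worst-Case Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Nie, and Liu (2022) propose to auction bottleneck permits and shared rides together and to publish the outcome as a tariff, with one price for each role and time slot. We determine when a tariff computed from bids can be truthful, envy-free, and nearly efficient. There are $n$ commuters with quasilinear utility and arbitrary bounded values for finitely many options. Total use of the options must lie in a scaled copy of a fixed polyhedron. Participation is voluntary, and only travelers may be subsidized, by a bounded amount each. Error means welfare loss plus constraint violation, in the worst case over valuations. If the faces of the polyhedron pass an explicit test, a deterministic, truthful, envy-free mechanism has error bounded independently of $n$, although it may run a deficit. Otherwise, at a suitable capacity, every truthful and envy-free mechanism has error $\Omega(n)$, even if both properties are required only in expectation. Bottleneck permits alone pass the test, and so does two-person ridesharing alone, but their combination fails. Packing constraints pass exactly when they form a polymatroid. If lump-sum rebates are allowed, they restore bounded error for the combined market with one time slot, but not with two or more.

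**Keywords:** bottleneck • ridesharing • incentive compatibility • envy-freeness • polymatroid

## 1. Introduction

A toll schedule treats all travelers alike and lets them choose freely, but setting it requires knowledge of demand. An auction discovers demand, but it may quote different terms to different people. A natural aim of travel demand management is to have both advantages: collect truthful bids, and turn them into one price list from which everyone takes a favorite option.

For permits at a single bottleneck, the Vickrey–Clarke–Groves (VCG) mechanism achieves this aim (Leonard 1983). Li, Nie, and Liu (2022) pursue it in their auction-based permit allocation and sharing system (A-PASS), where a commuter may drive alone, drive a passenger, or ride. They propose announcing prices by role and time slot, on the strength of a proposition that VCG payments depend on nothing else. That proposition fails in general (Section 7.1). The more important question is whether any mechanism can do the job when the market is large and small losses are acceptable.

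The answer is no, and the reason is that one permit carries two people. Suppose a large group is indifferent between driving alone and sharing, and each sharing commuter pays half a permit. If the group's value for driving alone rises by one dollar, the market clears only when a shared trip costs one dollar more and a solo trip two dollars more. The group's values have risen, yet its utility has fallen. We prove that this can never happen under a truthful and envy-free mechanism. We then prove that, for every polyhedral constraint, this is the only obstruction.

The contributions are as follows.

- We classify all polyhedral constraints, for individually rational mechanisms with bounded subsidies and no lump-sum rebates. The best worst-case error is either $O(1)$ or $\Theta(n)$ (Theorem 1). The lower bound covers randomized mechanisms and assumes neither budget balance nor exact feasibility.
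- We show that A-PASS is in the second class although each of its two components is in the first. The linear loss occurs with one slot and within the original family of commuter requests.
- We show that a packing constraint is in the first class exactly when it is a polymatroid. This covers network permits and, with unrestricted values for bundles, multi-unit and combinatorial auctions with large supply.
- We allow lump-sum rebates in A-PASS. A credit worth half the price of a shared car suffices for one slot. With two or more slots and unrestricted valuations, no transfers suffice.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 states the classification, and Section 5 proves it. Section 6 treats networks, credits, and budget balance. Section 7 gives two examples, and Section 8 concludes.

## 2. Related Studies

### 2.1. Permit and Ridesharing Markets

Wada and Akamatsu (2013) auction permits on networks, and Yang and Wang (2011) study tradable credits. Amin, Jaillet, and Wu (2021) obtain strategy-proof equilibrium prices for autonomous carpooling on series-parallel networks with homogeneous disutility of sharing. Their travelers do not choose between driving and riding.

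For two-sided markets with one good and fixed roles, McAfee (1992) gives a truthful mechanism that loses at most one trade. Segal-Halevi, Hassidim, and Aumann (2018) handle several goods by splitting the market into two halves that face different prices.

### 2.2. Truthful and Envy-Free Pricing

The closest results concern exact efficiency. Pápai (2003) shows that no Groves auction is envy-free for unrestricted valuations. Cohen et al. (2010) and Feldman and Lai (2012) prove impossibility for bidders with heterogeneous capacities. Exact efficiency forces Groves payments, and these proofs depend on that form. They do not exclude mechanisms whose relative loss vanishes. Pápai (2003) and Ohseto (2006) also characterize the envy-free Groves payments on particular domains. Their restrictions on payments are precursors of our Lemma 2, which holds for any allocation rule.

In large markets, envy-freeness implies approximate truthfulness (Azevedo and Budish 2019). Milgrom and Watt (2025) construct envy-free, nearly efficient, asymptotically truthful mechanisms for nonconvex markets. Nguyen (2026) relates the geometry of supply to incentives in efficient ordinal assignment without money, where polymatroids also play a special role. Our theorem identifies when, with money and in the worst case, approximate truthfulness can be made exact without giving up envy-freeness.

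Our positive result uses two known ideas. Charging each agent the competitive prices of the other agents appears in Kovalenkov (2002). The proximity argument in Appendix B is that of Cook et al. (1986). What is new is the condition under which such prices are envy-free, and the proof that nothing else works when it fails.

## 3. Permit and Sharing Markets

### 3.1. Preliminaries

Let $A$ be a finite set of travel options, and let $A_0=A\cup\{0\}$, where $0$ means not traveling. Write $e_a$ for the unit vectors of $\mathbb R^A$, and set $e_0=0$. A lottery over $A_0$ is a point of $\Delta=\operatorname{conv}\{e_a:a\in A_0\}$. Valuations and price vectors take the value zero at option $0$. We write $y(X)=\sum_{a\in X}y_a$.

A *constraint set* is a polyhedron $K\subseteq\mathbb R_+^A$ containing the origin. The *market* $(n,s)$ has $n\ge2$ commuters and a capacity scale $s>0$. Its feasible vectors of total use form the set $sK$.

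In A-PASS, each slot $m=1,\dots,M$ offers the options $S_m$ (solo driver), $D_m$ (ridesharing driver), and $R_m$ (rider). Values do not depend on the partner. Hence, with $s$ permits per slot, an assignment is feasible exactly when its totals lie in $sK_M$, where

$$K_M=\{q\ge0:\ q_{D_m}=q_{R_m},\ \ q_{S_m}+q_{D_m}\le1\ \text{ for all } m\}.$$

### 3.2. Valuation and Utility

**Assumption 1.** *Commuters are risk neutral and have quasilinear utility. Unless stated otherwise, every vector in $[-1,1]^A$ is a possible valuation.*

A mechanism maps reports $v=(v_1,\dots,v_n)$ to lotteries $x_i(v)\in\Delta$ and expected payments $\pi_i(v)$. The utility of a truthful commuter is $U_i(v)=v_i\cdot x_i(v)-\pi_i(v)$.

**Definition 1** (Desired Properties). Each condition below is required for all commuters and all reports.

- *Incentive compatibility* (IC): $U_i(v)\ge v_i\cdot x_i(v_i',v_{-i})-\pi_i(v_i',v_{-i})$.
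- *Envy-freeness* (EF): $U_i(v)\ge v_i\cdot x_j(v)-\pi_j(v)$.
- *Individual rationality* (IR): $U_i(v)\ge0$.
- *No rebates, with subsidy bound* $B\ge0$ (NR$_B$): $\pi_i(v)\ge-B\|x_i(v)\|_1$.

For a deterministic mechanism, EF says that the outcome is a tariff. Each option in use has one price, and everyone receives a favorite among these options. NR$_B$ holds whenever nontravelers are not paid and no traveler is paid more than $B$. We often use EF in the form

$$U_i\ge U_j+(v_i-v_j)\cdot x_j. \tag{1}$$

In particular, commuters with equal reports have equal utilities.

**Definition 2** (Error). Let $W^*(v)$ be the maximum of $\sum_i v_i\cdot x_i$ over lotteries with $\sum_i x_i\in sK$. The error of an allocation $x$ is

$$\Big(W^*(v)-\sum_i v_i\cdot x_i\Big)^+ +\operatorname{dist}_1\Big(\sum_i x_i,\ sK\Big).$$

The error of a mechanism is the supremum of this quantity over $v$.

After fixing the optimal totals, a basic optimal solution gives nondegenerate lotteries to at most $|A|$ commuters. Thus, if incentives are ignored, a deterministic allocation with error at most $4|A|$ always exists.

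## 4. Classification of Constraint Sets

For a nonempty face $F$ of $K$, possibly $K$ itself, let $L_F=\operatorname{span}(F-F)$. Call an option $a$ *free* on $F$ if $e_a\in L_F$. Call $a$ and $b$ *interchangeable* on $F$ if $e_a-e_b\in L_F$. Delete the free coordinates, and add up the coordinates within each remaining class of interchangeable options. The image of $L_F$ under this map is the *reduced space* of $F$.

**Definition 3** (Elementary Constraint Set). $K$ is *elementary* if the reduced space of every face is spanned either

(a) by vectors $e_a+e_b$ with pairwise disjoint supports (possibly none), or

(b) by a single nonnegative vector.

Case (a) describes one-for-one matching in any number of separate markets. Case (b) describes a single set of options used in fixed proportions.

**Theorem 1.** *Let $K$ be a constraint set, and let Assumption 1 hold.*

i. *If $K$ is elementary, there are constants $B,C$, depending only on $K$, such that every market $(n,s)$ has a deterministic mechanism satisfying IC, EF, IR, and NR$_B$ with error at most $C$.*

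ii. *If $K$ is not elementary, then for every $B$ there are $\sigma,c>0$ such that, for all large $n$, every mechanism for the market $(n,\sigma n)$ satisfying IC, EF, IR, and NR$_B$ has error at least $cn$.*

Since error never exceeds $3n$, the order in (ii) is exact.

**Corollary 1.** *$K_M$ is not elementary for any $M\ge1$. It becomes elementary if ridesharing is removed, if the capacities are removed, or if solo and shared cars are given separate capacities in each slot.*

**Proof.** The edge from $e_{S_1}$ to $e_{D_1}+e_{R_1}$ has direction $e_{D_1}+e_{R_1}-e_{S_1}$. It admits no reduction and satisfies neither (a) nor (b). Each of the three variants is a product of segments or rays in the directions $e_{S_m}$ and $e_{D_m}+e_{R_m}$, so all its faces satisfy (a). □

The proof of Theorem 1 uses an equivalent condition on prices.

**Definition 4** (Basic Movement). A nonzero vector $z$ is *basic* for a subspace $L$ if $z\perp L$ and its ties determine it up to scale. That is, if $z'\perp L$ and $z'_a=z'_b$ whenever $z_a=z_b$ $(a,b\in A_0)$, then $z'$ is a multiple of $z$. A *basic movement* of $K$ is a vector that is basic for some $L_F$.

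Up to scale, there are finitely many basic movements. The one described in Section 1 is $(z_S,z_D,z_R)=(2,1,1)$.

**Lemma 1.** *$K$ is elementary if and only if no basic movement takes two distinct positive values.*

**Proof.** See Appendix A. □

## 5. Pricing Policies

### 5.1. Leave-One-Out Prices

For $p\in\mathbb R^A$, let $u_i(p)=\max_{a\in A_0}(v_{ia}-p_a)$, and let $\Gamma_i(p)$ be the set of maximizing options. Let $h(p)=\sup_{q\in K}p\cdot q$. When this is finite, let $F(p)$ be the face attaining it.

Fix $\xi$ in the interior of $\Delta$ such that

$$z\cdot\xi\ne z_{a_1}+\dots+z_{a_{n-1}}-s\,z\cdot q \tag{2}$$

for every basic movement $z$, every vertex $q$ of $K$, and all $a_1,\dots,a_{n-1}\in A_0$. This excludes finitely many hyperplanes and does not involve the reports.

**Algorithm 1** (Leave-One-Out Policy)

1. For each commuter $i$, compute the price list $P^i$ that minimizes
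$$g_{-i}(p)=\sum_{j\ne i}u_j(p)+s\,h(p)+\xi\cdot p.$$
2. Among all assignments giving each $i$ an option $a_i\in\Gamma_i(P^i)$, select one with the least error.
3. Charge commuter $i$ the price $P^i_{a_i}$.

The normal cones of $K$ and the linear pieces of $u_1,\dots,u_n$ divide $\{p:h(p)<\infty\}$ into a finite polyhedral complex $\Sigma$. All these functions are affine on each cell. The cell with $p$ in its relative interior has direction space

$$\{z\perp L_{F(p)}:\ z_a=z_b\ \text{ for all } j \text{ and all } a,b\in\Gamma_j(p)\}. \tag{3}$$

If this space is a line, the ties of its generator determine that generator up to scale. Hence every edge of $\Sigma$ points along a basic movement.

**Proposition 1.** *For every constraint set $K$, each $P^i$ is unique and is a vertex of $\Sigma$. Algorithm 1 satisfies IC, IR, and NR$_B$ and has error at most $C$, where $B$ and $C$ depend only on $K$.*

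**Proof.** See Appendix B. □

Different commuters face different lists. The next result shows that this causes no envy when $K$ is elementary.

**Proposition 2.** *If $K$ is elementary, then $u_i(P^i)\ge u_i(P^j)$ for all $i,j$. Consequently, Algorithm 1 satisfies EF.*

**Proof.** Put $\phi=u_j-u_i$ and $G_\tau=(1-\tau)g_{-j}+\tau g_{-i}=g_{-j}+\tau\phi$ for $\tau\in[0,1]$. Each $G_\tau$ has a bounded set of minimizers, because $g_{-i}$ and $g_{-j}$ are coercive (Appendix B).

First, $u_i$ cannot decrease along an edge on which $\phi$ decreases. Let $z$ be the direction of the edge, and let $i$ and $j$ demand $a$ and $b$, respectively, in its relative interior. The slope of $\phi$ is $z_a-z_b<0$. By Lemma 1, $z_a\le0$. Thus the slope $-z_a$ of $u_i$ is nonnegative.

Now let $V$ be the set of vertices $p$ of $\Sigma$ that minimize some $G_\tau$ and satisfy $u_i(p)\ge u_i(P^j)$. It contains $P^j$. Choose $p\in V$ with the smallest $\phi(p)$, and let $\tau$ be the largest parameter for which $p$ is a minimizer.

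Suppose $\tau<1$. For every $\tau'\in(\tau,1]$, the convex function $G_{\tau'}$ decreases along some edge leaving $p$. One edge serves for a sequence $\tau'\downarrow\tau$. Along that edge, $G_\tau$ is constant and $\phi$ decreases. The edge is therefore bounded. Its other endpoint lies in $V$ and has a smaller value of $\phi$, a contradiction.

Hence $\tau=1$ and $p=P^i$. Finally, $U_i=u_i(P^i)\ge u_i(P^j)\ge v_{ia_j}-P^j_{a_j}$, which is EF. □

Propositions 1 and 2 prove Theorem 1(i).

### 5.2. A Restriction on Every Policy

IC restricts how a commuter's utility responds to her own report. It says nothing about how her utility responds to other reports. With EF added, however, a whole group of identical commuters obeys the same restriction as a single commuter.

**Lemma 2** (Group Monotonicity). *Consider any mechanism satisfying IC and EF. Fix the reports outside a nonempty group $G$, and let each $i\in G$ report a valuation $w+t_i\delta$ with $t_i\in[0,1]$. Let $U(t)$ be the members' common utility when every $t_i=t$. If $\underline m\le\delta\cdot x_i\le\overline m$ for all members at all these profiles, then*

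$$\underline m\le U(1)-U(0)\le\overline m.$$

*In particular, $\delta\ge0$ implies $0\le U(1)-U(0)\le\|\delta\|_\infty$.*

**Proof.** First, $U$ is continuous. Switch the members from $t$ to $t'$ one at a time, and put $d=\|\delta\|_\infty|t'-t|$. By IC, each switch changes the mover's utility by at most $d$. By (1), the members' utilities differ by at most $d$ at each intermediate profile. Hence $|U(t')-U(t)|\le2|G|d$.

We prove by induction on $|G|$ that $U(t)-\underline m\,t$ is nondecreasing. For one member, this follows from IC.

For a larger group, fix $i\in G$ and $t<1$. Let $f(r)$ be the utility of $i$, and $\beta(r)$ the value of $\delta\cdot x_i$, when $t_i=r$ and all other members are at $t$. By IC, $f$ is convex and Lipschitz, with subgradient $\beta(r)$ at $r$. Also, $f(t)=U(t)$.

Take $t'>t$ and move only $i$ to $t'$. By (1), the other members then have utility at least $f(t')-(t'-t)\beta(t')$. Next move them to $t'$ as well. The induction hypothesis, with the report of $i$ held fixed, gives

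$$U(t')\ge f(t')-(t'-t)\beta(t')+\underline m\,(t'-t).$$

Therefore,

$$\frac{U(t')-U(t)}{t'-t}\ \ge\ \frac{f(t')-f(t)}{t'-t}-\beta(t')+\underline m.$$

As $t'\downarrow t$, both the quotient on the right and $\beta(t')$ converge to the right derivative of $f$ at $t$. So the lower right derivative of $U$ is at least $\underline m$ at every point of $[0,1)$. Since $U$ is continuous, $U(t)-\underline m\,t$ is nondecreasing.

The upper bound follows by traversing the segment in the opposite direction. □

**Proof of Theorem 1(ii).** By Lemma 1, some basic movement has $z_a>z_b>0$. Appendix C uses it to construct two profiles that differ only in one group's value for $a$. It shows that error $o(n)$ forces the group's utility to be lower at the higher value, contrary to Lemma 2. □

## 6. Implementation Issues

Li, Nie, and Liu (2022) suggest three extensions: networks, cars with several riders, and credits. We consider these and then turn to the budget.

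### 6.1. Networks and Larger Cars

A *packing constraint* is a bounded constraint set such that $0\le q'\le q\in K$ implies $q'\in K$. A *polymatroid* is a set $\{q\ge0:q(X)\le f(X)\text{ for all }X\subseteq A\}$, where $f$ is monotone and submodular and $f(\emptyset)=0$.

**Corollary 2.** *A packing constraint is elementary if and only if it is a polymatroid. Suppose the options are routes subject to link capacities, and let $A_e$ be the set of routes using link $e$. The constraint is elementary for all positive capacities if and only if any two sets $A_e$ are disjoint or nested.*

**Proof.** We use Tomizawa's edge criterion (Fujishige 2005, Section 17) in the following form. A polytope in $\mathbb R_+^A$ containing the origin is a polymatroid exactly when each edge is parallel to some $e_a-e_b$ with $a,b\in A_0$.

Each $L_F$ is spanned by edge directions, so every reduced space of a polymatroid is zero. Conversely, in an elementary polytope, any edge of another direction has the form $[q,q+\omega]$, where $\omega\ge0$ has at least two positive entries. Take $a$ with $\omega_a>0$. In a packing constraint, $q+\omega_ae_a$ and $q+\omega-\omega_ae_a$ are feasible. They lie off the edge, but their midpoint lies on it, which is impossible.

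Capacities on disjoint or nested sets define a polymatroid. If instead $A_e$ and $A_f$ cross, choose $a\in A_e\setminus A_f$, $b\in A_e\cap A_f$, and $c\in A_f\setminus A_e$. Give $e$ and $f$ capacity 1 and all other links capacity 3. Then $[e_b,e_a+e_c]$ is an edge that violates the criterion. □

Larger cars create a difficulty even without congestion. Suppose each ridesharing driver takes between 1 and $k$ riders, where $k\ge2$, and there are no capacities. The extreme rays of the constraint set are $e_{S_m}$, $e_{D_m}+e_{R_m}$, and $e_{D_m}+ke_{R_m}$. With one slot, every face satisfies (a) or (b). With two slots, the face spanned by the two full-car rays satisfies neither. The constraint is thus elementary exactly when $M=1$.

### 6.2. Credits

We now drop NR$_B$, so that commuters may receive a credit whether or not they travel.

**Theorem 2.** *Let Assumption 1 hold.*

i. *For $K_1$, run Algorithm 1 and pay each commuter $i$ the credit $\ell(P^i)$, where $\ell(p)=(p_D+p_R)^+/2$. This mechanism satisfies IC, EF, and IR, and its error is bounded independently of $n$ and $s$.*

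ii. *For $K_M$ with $M\ge2$, there are $\sigma,c>0$ such that, for all large $n$, every IC and EF mechanism for the market $(n,\sigma n)$ has error at least $cn$. No further condition on payments is needed.*

**Proof.** In (i), the credit is nonnegative, does not depend on the recipient's report, and leaves the allocation unchanged. So only EF needs proof. Repeat the proof of Proposition 2 with $u_i+\ell$ in the definition of $V$. It suffices to show that, along an edge with direction $z$, every slope of $\ell$ is at least every nonmaximal value of $z$ on $A_0$.

The set $K_1$ is the triangle with vertices $0$, $e_S$, and $e_D+e_R$. Let $F$ be the face associated with the relative interior of the edge.

- If $F$ is a vertex or $[0,e_S]$, then $z$ takes only two values. Each slope of $\ell$ is $z_0$ or $(z_D+z_R)/2$, and both are at least the smaller value.
- If $F$ contains $[0,e_D+e_R]$, then $\ell=0$ on the edge. Such a face satisfies (a), so by Appendix A every nonmaximal value is at most zero.
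- If $F=[e_S,e_D+e_R]$, then $p_S=p_D+p_R\ge0$ on the edge, and $\ell$ has slope $z_S/2$. The values $0,z_S,z_D,z_R$ are symmetric about $z_S/2$. At least two coincide, because $z$ is basic and $L_F^\perp$ is a plane. So every nonmaximal value is at most $z_S/2$.

For (ii), see Appendix D. □

### 6.3. Budget Balance

Algorithm 1 may leave a bounded number of commuters without partners, and it may run a deficit. For deterministic mechanisms on unbounded valuations, these two defects cannot both be removed.

**Proposition 3.** *Allow all valuations in $\mathbb R^A$. Suppose a deterministic mechanism for A-PASS satisfies IC, EF, and IR, makes no transfers to or from nontravelers, never runs a deficit, and always matches riders and drivers exactly. Then it never arranges a shared ride.*

**Proof.** Fix a slot, with options $D$ and $R$. By IC, commuter $i$ receives a best item from a menu of options and prices $P$ determined by the other reports. Let $\rho=\max_{j\ne i}v_{jR}$.

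Suppose her menu contains $D$. Let her report $P_D+1$ for $D$, $\rho+2$ for $R$, and values below the menu prices for the other travel options. She then receives $D$ or $R$. If she receives $D$, her utility is 1, while some rider pays at most $\rho$ by IR. This violates EF. Hence her menu contains $R$, at a price of at most $\rho+1$.

Now take a profile with a shared ride, with all values at most $\bar v\ge0$. *Convert* the driver by changing her report to $\rho+2$ for $R$ and $-H$ for every other travel option, where $H>n(\bar v+2n)$. During at most $n$ conversions, all values stay at most $\bar v+2n$. IR and the absence of a deficit make total welfare nonnegative, so nobody receives an option worth $-H$.

The converted commuter has utility at least 1, so she rides. Her driver is unconverted and can be converted next. After $n$ conversions there is a rider and no possible driver, a contradiction. □

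## 7. Illustrative Examples

Both examples have one slot and no schedule displacement. A request in Li, Nie, and Liu (2022) then consists of a value $\lambda$ for driving alone, a value $\mu$ for riding, and a cost of carrying a passenger. We do not rescale values to $[-1,1]$.

### 7.1. VCG Prices Are Not Uniform

Take two permits and four commuters with $\lambda=0$.

| Commuter | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Cost of carrying a passenger | 2 | 3 | 1 | 20 |
| Value of riding | 0 | 0 | 5 | 20 |

In the optimum, commuters 1 and 2 drive commuters 3 and 4, and welfare is 20. Without commuter 1, or without commuter 2, the best plan has 3 drive 4, and welfare is 19. VCG therefore pays the two drivers 3 and 4, although they have the same role and slot. This contradicts Proposition 4 of Li, Nie, and Liu (2022).

### 7.2. An Explicit Linear Loss

Take $3k$ permits and $n=5k$ commuters. Each commuter's cost of carrying a passenger is $\lambda-\mu$, so a shared trip is worth $\mu$ in either role.

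| Group | Size | Solo value $\lambda$ | Shared value $\mu$ |
|---|---|---|---|
| $G$ | $3k$ | $3+3\theta$ | 3 |
| $H$ | $k$ | 5 | 2 |
| $L$ | $k$ | 1 | 1 |

**Proposition 4.** *Consider a mechanism on A-PASS requests that satisfies IC, EF, IR, and NR$_B$. Suppose that, in expectation, it respects the capacity and has no more riders than ridesharing drivers. At $\theta=0$ or $\theta=1$, it loses welfare at least $k/(7+B)$. If it is deterministic, it loses at least $k$, which is at least $1/18$ of the optimum.*

**Proof.** At $\theta=0$, everyone can have a favorite option: $H$ drives alone and the others share. The optimum is $15k$. If members of $L$ travel with average probability $\beta_L$, the loss is at least $k(1-\beta_L)$. Members of $G$ value every trip 2 more than members of $L$ do. So (1) and IR give $U_G(0)\ge2\beta_L$.

At $\theta=1$, assign notional prices of 6 to a solo trip and 3 to each shared role. Their expected total is at most $18k$. Nobody values a trip above its price, and members of $H$ value every trip 1 below its price. If they travel with average probability $\beta_H$, welfare is at most $18k-k\beta_H$. The optimum is $18k$, attained when $G$ drives alone.

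Some member of $H$ has utility at most $(5+B)\beta_H$ and does not envy $G$. Hence $U_G(1)\le1+(5+B)\beta_H$. Lemma 2 gives $U_G(0)\le U_G(1)$, so

$$1\le2(1-\beta_L)+(5+B)\beta_H.$$

Thus $1-\beta_L$ or $\beta_H$ is at least $1/(7+B)$.

Suppose a deterministic mechanism loses less than $k$ at both profiles. Then a member of $L$ travels at $\theta=0$, and a member of $H$ stays home at $\theta=1$. This gives $U_G(0)\ge2$ and $U_G(1)\le1$, contrary to Lemma 2. □

## 8. Conclusions

Under voluntary participation, bounded subsidies, and no rebates, the faces of the constraint set decide whether a truthful tariff can be nearly efficient at every profile. Combining permits with ridesharing makes one solo trip exchangeable for two shared trips, and this rules such a tariff out. An operator who wants one must change the constraint, for example by reserving capacity for shared cars, or relax a requirement. Lump-sum credits are enough for one slot but, with unrestricted valuations, not for two.

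The lower bounds concern exact IC and EF, a continuum of possible reports, and worst-case profiles containing many identical commuters. They make no claim about coarse bid grids or average performance under a smooth demand distribution. We have also not optimized the dependence of the constants on $K$.

## Appendix A. Proof of Lemma 1

Fix a face $F$. The kernel of the reduction map lies in $L_F$. So the vectors orthogonal to $L_F$ correspond to those orthogonal to the reduced space, with the same nonzero values, and basic vectors correspond to basic vectors. We may therefore work with the reduced space $L$, which contains no $e_a$ and no $e_a-e_b$.

**Sufficiency of (a) or (b).** Let $z$ be basic. Under (a), the sign vector of $z$ is orthogonal to $L$ and has all the ties of $z$. Hence $z$ is a multiple of its sign vector.

Under (b), let $L$ be spanned by $\omega\ge0$, and suppose $z$ has distinct positive values on level sets $X$ and $Y$. Put $z'=\omega(Y)\mathbf 1_X-\omega(X)\mathbf 1_Y$, or $z'=\mathbf 1_X$ if that vector is zero. Then $z'\perp L$ and $z'$ has all the ties of $z$, but it is not a multiple of $z$. This is a contradiction.

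**Necessity.** Suppose no basic vector has two distinct positive values. By symmetry, none has two distinct negative values.

This property passes to $L(S)=\{\omega\in L:\operatorname{supp}\omega\subseteq S\}$, viewed as a subspace of $\mathbb R^S$. Indeed, restriction to $S$ maps $L^\perp$ onto $L(S)^\perp$. Choose a set $T$ of coordinates outside $S$ such that the kernel of this map projects isomorphically onto $\mathbb R^T$. Every vector of $L(S)^\perp$ then has a unique extension in $L^\perp$ that vanishes on $T$. The extension of a basic vector is basic, since vanishing on $T$ is among its ties.

A *circuit* is a nonzero vector of $L$ with minimal support. Every vector of $L$ is a sum of circuits, each agreeing with it in sign on the circuit's support (Rockafellar 1969).

Suppose a circuit $\omega$ has entries of both signs. It is not a multiple of any $e_a-e_b$. So there are nonempty sets $X$ and $Y$, in its positive and negative supports respectively, with $\omega(X)\ne|\omega(Y)|$. The vector $|\omega(Y)|\mathbf 1_X+\omega(X)\mathbf 1_Y$ is basic for $L(\operatorname{supp}\omega)$ and has two positive values. Hence all circuits may be taken nonnegative.

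Two nonproportional circuits $\omega,\omega'$ have disjoint supports. Otherwise, choose $c>0$ so that $\omega-c\omega'$ vanishes at a common coordinate. Its positive support is a nonempty proper subset of $\operatorname{supp}\omega$. By the decomposition above, this set contains the support of a circuit, contradicting minimality.

If there is at most one circuit up to scale, we are done. Otherwise, take any two, $\omega$ and $\omega'$, and let $S$ be the union of their supports. Choose disjoint nonempty sets $X,Y\subseteq\operatorname{supp}\omega$, and likewise $X',Y'\subseteq\operatorname{supp}\omega'$. The vector

$$\mathbf 1_{X\cup X'}-\frac{\omega(X)}{\omega(Y)}\mathbf 1_Y-\frac{\omega'(X')}{\omega'(Y')}\mathbf 1_{Y'}$$

is basic for $L(S)$, so the two ratios are equal. Exchanging $X'$ and $Y'$ shows that both equal 1. Thus $\omega(X)=\omega(Y)$ for every choice of $X$ and $Y$, which forces $\omega$ to have exactly two nonzero entries, equal to each other. This gives (a). □

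## Appendix B. Proof of Proposition 1

**Prices.** Since $\xi$ is interior to $\Delta$, each function $u_j(p)+\xi\cdot p$ is coercive. Since $u_j\ge0$ and $h\ge0$, so is $g_{-i}$. Its minimizers form a nonempty compact convex union of cells. If this set is not a single vertex, it contains an edge with direction $z$ and slope

$$-\sum_{j\ne i}z_{a_j}+s\,z\cdot q+\xi\cdot z=0$$

for some options $a_j$ and some vertex $q$ of $K$. This contradicts (2).

IC and IR hold because $P^i$ does not depend on $v_i$ and $P^i_0=0$. By (3), a vertex of $\Sigma$ is determined by equations $\omega\cdot p=0$, with $\omega$ in a fixed basis of some $L_F$, and equations $p_a-p_b=v_{ja}-v_{jb}$. There are finitely many nonsingular coefficient matrices of this kind, and the right sides lie in $[-2,2]$. Thus $\|P^i\|_\infty\le B(K)$, which gives NR$_B$.

**Proximity.** Let $\mathrm{LP}(\zeta)$ be the problem of maximizing $\sum_jv_j\cdot x_j$ subject to $x_j\in\Delta$ and $\sum_jx_j\in sK+\zeta$. Let $x^*$ solve $\mathrm{LP}(0)$ with at most $|A|$ nondegenerate lotteries. We claim that, if $\zeta\ge0$ and $\mathrm{LP}(\zeta)$ is feasible, it has an optimum within $\ell_1$ distance $C_1\|\zeta\|_1$ of $x^*$, where $C_1$ depends only on $K$.

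Take any optimum $x'$. Transform each $x_j^*$ into $x_j'$ by moving probability from options that lose it to options that gain it. Let $f_{ab}\ge0$ be the total moved from $a$ to $b$, and put $T(f)=\sum_{a,b}f_{ab}(e_b-e_a)$. Write $K=\{q:Hq\le d\}$.

Consider the cone of pairs $(g,y)\ge0$ for which each entry of $H(T(g)-y)$ is zero or has the sign of the corresponding entry of $H(T(f)-\zeta)$. It is one of finitely many pointed polyhedral cones determined by $H$. Write $(f,\zeta)$ as a sum of vectors on its extreme rays, and let $(g,\zeta)$ be the sum of those with $y\ne0$. Then $0\le g\le f$, the pair $(f-g,0)$ is in the cone, and $2\|g\|_1\le C_1\|\zeta\|_1$ for a suitable $C_1$.

Starting from $x^*$, carry out the fraction $g_{ab}/f_{ab}$ of every move from $a$ to $b$. By the sign conditions, the result is feasible for $\mathrm{LP}(\zeta)$. Carrying out only the remaining fractions is feasible for $\mathrm{LP}(0)$, so those fractions cannot increase welfare. The first result is therefore at least as good as $x'$, which proves the claim.

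**Error.** Fix $a\in A_0$. The problem $\mathrm{LP}(\xi+e_a)$ is feasible because $n\ge2$. Let $x^a$ be an optimum within distance $2C_1$ of $x^*$. By linear programming duality, there is a price $p^a$ such that each $x_j^a$ is supported on $\Gamma_j(p^a)$ and

$$\sum_jx_j^a-\xi-e_a\in sF(p^a).$$

Partition the commuters by their sets $\Gamma_j(p^a)$. There are at most $2^{|A|+1}$ classes. Suppose a class holds total probability at least 1 of option $a$ under $x^a$. For any member $i$, we can redistribute probability within the class so that $i$ receives $a$ with certainty. The other commuters' lotteries then sum to a point of $sF(p^a)+\xi$, which certifies that $p^a$ minimizes $g_{-i}$. Hence $P^i=p^a$ and $a\in\Gamma_i(P^i)$.

The other classes together hold probability at most $2^{|A|+1}$ of $a$ under $x^a$. They therefore contain at most $2^{|A|+1}+2C_1$ commuters with $x_i^*=e_a$.

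Summing over $a$, some assignment allowed in step 2 of Algorithm 1 agrees with $x^*$ for all but $C_2$ commuters, where $C_2$ depends only on $K$. Its error is at most $4C_2$. □

## Appendix C. Proof of Theorem 1(ii)

Steps 1–3 apply to any basic movement with at least two distinct nonzero values. They use neither IR nor NR$_B$.

**Step 1: Geometry.** Let $z$ be basic for $L_F$. Choose $p^0$ in the relative interior of the normal cone of $F$, whose span is $L_F^\perp$. Scale $p^0$ and $z$ by positive factors so that their entries lie in $[-1/10,1/10]$ and $p^1=p^0+z$ is also in that cone.

Let $\alpha_1,\dots,\alpha_r$, with $r\ge2$, be the nonzero values of $z$. Call their level sets $X_1,\dots,X_r$ *blocks*, and let $X_0$ be the rest of $A_0$. Put $\Pi y=(y(X_1),\dots,y(X_r))$. Since $z$ is basic,

$$\Pi L_F=\alpha^\perp. \tag{4}$$

Let $A_F$ consist of $0$ and the options that are positive somewhere on $F$. No coordinate vanishes identically on $\alpha^\perp$, so every block meets $A_F$.

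Choose $q^\circ$ in the relative interior of $F$. Replacing $K$ by $\sigma K$ for a small $\sigma$, we may assume that $\|q^\circ\|_1<1$ and $s=n$.

**Step 2: Test profiles.** Fix $a,b\in A_F\setminus\{0\}$ with $z_a>z_b$, and fix $0<\eta<1/10$. We use three kinds of commuters. Each gives the value $-1$ to every travel option not mentioned.

- A *pivot* with parameter $\theta\in[0,1]$ values $b$ at $p_b^0+1/2$ and $a$ at $p_a^0+1/2+\theta(z_a-z_b)$. At $p^t$ with $t\ge\theta$, she demands $b$, with surplus $1/2-tz_b$. Her surplus from $a$ is smaller by $(t-\theta)(z_a-z_b)$.
- A *witness* $w^{t,c}$, for $t\in\{0,1\}$ and $c\in A_F$, values each $d\in A_F\setminus\{0\}$ at $p_d^t+\eta(\mathbf 1[d=c]-\mathbf 1[c=0])$. At $p^t$, she prefers $c$ to every other option by at least $\eta$.
- A *filler* for $X_k$ values each travel option $d\in X_k\cap A_F$ at $p_d^0+1/2$ if $k\ge1$, and at $p_d^0$ if $k=0$. At both prices, her demand set is $X_k\cap A_F$.

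Take $\lfloor\gamma n\rfloor$ pivots and $\lfloor\varepsilon n\rfloor$ witnesses of each type, and let the other commuters be fillers. Here $\gamma$ is a small constant, $\varepsilon$ is a constant much smaller than $\gamma$, and $n$ is large.

The *nominal assignment* splits the pivots evenly between $a$ and $b$, puts the witnesses at $0$, and keeps each filler in her own demand set. Choose the numbers of fillers so that its block totals are $n\Pi q^\circ+O(1)$.

Say that $p^t$ *clears* a profile if some allocation with total in $nF$ gives every commuter a lottery on her demand set. We claim that $p^t$ clears the profile in which all pivots have $\theta=t$.

Give each witness an option she demands. This changes the block totals by $O(\varepsilon n)$. Moving a mass $O(\varepsilon n)$ of pivots between $a$ and $b$ makes the deviation from $n\Pi q^\circ$ orthogonal to $\alpha$. By (4), the block totals now equal $n\Pi q$ for some $q\in F$ close to $q^\circ$. The share of each option of $A_F$ under $q$, including the share $1-\|q\|_1$ of option $0$, exceeds the total share of pivots and witnesses. The fillers can therefore be spread over their demand sets to produce exactly $nq$.

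**Step 3: Utilities.** Suppose that, along a sequence of $n$, there are IC and EF mechanisms with error $o(n)$. Consider any profile that contains the witnesses and is cleared by $p^t$. Then $W^*\ge\sum_iu_i(p^t)+nh(p^t)$, and

$$p^t\cdot\sum_ix_i\le nh(p^t)+\operatorname{dist}_1\Big(\sum_ix_i,\ nK\Big).$$

It follows that

$$\sum_i\big[u_i(p^t)-(v_i-p^t)\cdot x_i\big]=o(n).$$

Every term is nonnegative. So for each $c\in A_F$, some witness of type $w^{t,c}$ receives $c$ with probability $1-o(1)$. These estimates are uniform over such profiles.

Let $\Lambda$ be the utility of the witnesses $w^{t,0}$, and let $i$ be a pivot with $\theta\le t$. Those witnesses do not envy $i$, so

$$U_i\le\Lambda+(v_i-w^{t,0})\cdot x_i\le\Lambda+\tfrac12-tz_b+\eta-(t-\theta)(z_a-z_b)x_{ia}.$$

The second inequality uses the fact that $v_i$ and $w^{t,0}$ agree outside $A_F$.

Since $w^{t,b}\ge w^{t,0}$, inequality (1) gives the witnesses $w^{t,b}$ utility at least $\Lambda$. One of them receives $b$ with probability $1-o(1)$, and $i$ does not envy her. Hence $U_i\ge\Lambda+\frac12-tz_b-\eta-o(1)$. Combining the two bounds gives

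$$\big|U_i-(\Lambda+\tfrac12-tz_b)\big|\le\eta+o(1), \tag{5}$$

$$(t-\theta)(z_a-z_b)\,x_{ia}\le2\eta+o(1). \tag{6}$$

**Step 4: Contradiction.** If $K$ is not elementary, Lemma 1 and Step 1 let us choose $z,a,b$ with $z_a>z_b>0$. Set $\eta=z_b/4$.

Apply IR and NR$_B$ to a witness $w^{t,0}$ who travels with probability $o(1)$. This gives $\Lambda=o(1)$ for both $t=0$ and $t=1$. By (5), the pivots' utility falls by at least $z_b/2-o(1)$ when $\theta$ rises from 0 to 1. This contradicts Lemma 2 with $\delta=(z_a-z_b)e_a$.

Thus no sequence of such mechanisms has error $o(n)$, and the required constant $c$ exists. □

## Appendix D. Proof of Theorem 2(ii)

Let $F$ be the product of the edges $[e_{S_m},e_{D_m}+e_{R_m}]$ for $m=1,2$, with no travel in the other slots. Let $z$ vanish on the other slots, and set

$$(z_{S_1},z_{D_1},z_{R_1})=\kappa(2,1,1),\qquad(z_{S_2},z_{D_2},z_{R_2})=\kappa(0,-1,1).$$

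The ties $z_{D_1}=z_{R_1}=z_{R_2}$ and $z_{S_2}=0$ determine $z$ up to scale in $L_F^\perp$. So $z$ is basic. Choose $\kappa>0$ as in Step 1 of Appendix C, and suppose that the error is $o(n)$ along some sequence.

Use two groups of $\lfloor\gamma n\rfloor$ pivots. Group $G$ has $(a,b)=(S_1,R_1)$, and group $G'$ has $(a,b)=(S_2,D_2)$. Both pairs have $z_a-z_b=\kappa$. In the nominal assignment, split $G$ evenly and put all of $G'$ at $D_2$.

The price $p^t$ clears whenever one group has parameter $t$ and every member of the other has parameter at most $t$. To see this, split the former group evenly and put the latter at its option $b$. The block totals differ from the nominal ones by $O(\gamma n)$, and their inner product with $\alpha$ is unchanged. The argument of Step 2 then applies.

For $\theta,\theta'\in\{0,1\}$, let $\Lambda_{\theta\theta'}$ be the value of $\Lambda$ when $G$ has parameter $\theta$, $G'$ has parameter $\theta'$, and $t=\max(\theta,\theta')$. By (5), up to $\eta+o(1)$,

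$$U_G=\Lambda_{\theta\theta'}+\tfrac12-t\kappa,\qquad U_{G'}=\Lambda_{\theta\theta'}+\tfrac12+t\kappa.$$

Write $\lesssim$ for an inequality that holds up to an absolute multiple of $\eta$ plus $o(1)$. We compare two ways of moving from $(0,0)$ to $(1,1)$.

First raise $G$ and then $G'$. By Lemma 2, the moving group's utility does not fall in either step. Therefore,

$$\Lambda_{00}+\kappa\lesssim\Lambda_{10}\lesssim\Lambda_{11}.$$

Alternatively, raise $G'$ first. Its utility rises by at most $\kappa$, so $\Lambda_{01}\lesssim\Lambda_{00}$. Then raise $G$ in two halves, during which $p^1$ clears throughout. While all members of $G$ have parameters in $[0,1/2]$, inequality (6) gives $(\kappa/2)x_{iS_1}\le2\eta+o(1)$. By Lemma 2, their utility rises by at most $2\eta+o(1)$ on the first half and by at most $\kappa/2$ on the second. Therefore,

$$\Lambda_{11}\lesssim\Lambda_{01}+\kappa/2\lesssim\Lambda_{00}+\kappa/2.$$

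Together, these inequalities give $\kappa\lesssim\kappa/2$. This is false when $\eta$ is sufficiently small and $n$ is large. □
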